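# A short proof of the sharpness theorem for linked cardinality-indexed blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anjum characterized when a formulation that links cardinality-indexed knapsack blocks is sharp, that is, exact in the aggregated variables. Two conditions are necessary: the links only spread admissible level distributions in the convex order, and every level used by an admissible profile has an integral polytope. They are sufficient if the level capacities satisfy a midpoint inequality. We give a shorter, self-contained proof of all four parts of this theorem. Necessity of the convex order is read off one point of the relaxation, at which the levels of each block serve nested item sets. This replaces a dual-cone computation, a separation argument, Farkas' lemma and a construction of item costs. We also reprove the accompanying characterization of ideal formulations, and determine the admissible level capacities for which the two conditions suffice under every coupling.

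*Keywords:* Extended formulation, Disjunctive programming, Ideal and sharp formulations, Convex order

## 1. Introduction

A cardinality-indexed formulation has one copy of a resource for each *level*, the number of items served. Constraints linking the levels of different resources can strengthen the relaxation, but the result need not be exact, even if every copy is. Anjum [1] determined when it is *ideal* (exact in all variables) and when it is *sharp* (exact after the copies are summed); see [2] for these notions. His two results are Theorems 1 and 2 below. The second is the main result of [1], and the purpose of this note is to simplify its proof.

**Main result: sharpness via one nested point.** The longest part of the proof in [1] shows that sharpness forces a convex-order condition on the links. It argues by contradiction in four steps:

1. Compute the dual of the cone of convex level costs.
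2. Separate a violating point from the profile hull plus this dual cone.
3. Apply Farkas' lemma to identify the separating vector as a convex level cost.
4. Construct item costs that induce this level cost.

We need none of these steps. Given level distributions allowed by the links, let level $\ell$ of each block serve the first $\ell$ items of one fixed feasible set. Sharpness writes the resulting point, in the aggregated variables, as an average of integer solutions. Comparing the mass beyond the first $k$ items on the two sides gives exactly the inequalities that define the convex order.

The rest of Theorem 2 uses two short lemmas and one summation identity. It does not pass through Theorem 1 or a disjunctive hull description. The property of single blocks that [1] imports from a companion manuscript [3] is proved here.

**The role of the midpoint inequality.** In [1], a violation of the midpoint inequality at a level with an integral polytope is shown to break the criterion. Section 5 shows that this integrality hypothesis cannot be dropped, and gives the exact condition on the capacities. That section is not needed for the two theorems.

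**Relation to earlier work.** *The source and its companion.* Theorems 1 and 2 are due to Anjum [1], whose proof is the only earlier one we know. For sufficiency we keep his midpoint argument and hinge expansion, in condensed form. The witness coupling in Theorem 2(c) is also his. Lemma 2 does the work of property (N), which [1] quotes from [3]. We have not seen [3] and claim no novelty for that lemma.

*Classical ingredients.* Lemma 1 is the two-stage optimization behind disjunctive programming [4], as in Stephan [5, Thm. 1.2]; a version is equation (4) of [1]. Counting the fractional coordinates of a vertex is standard for cardinality-constrained knapsacks [6], and so is the use of hinge functions for the convex order [7, Sec. 3.A]. The nested point is a weighted form of the left-justified matrix in the easy direction of the Gale–Ryser theorem [8, 9]. Our contribution is to observe that this one point proves necessity. None of these works is needed to check the proofs.

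## 2. Setting

The model is that of [1]. Each of finitely many blocks $r$ has a finite item set $K_r$ and a finite set $\Lambda'_r\ni 0$ of *terms*. Term $a$ has a polytope $T_r(a)\subseteq[0,1]^{K_r}$ that contains an integer point, and $T_r(0)=\{0\}$. The term is *locally exact* if $T_r(a)$ is integral.

Let $\Delta_r$ be the simplex of probability vectors on $\Lambda'_r$. For $j\in\prod_r\Lambda'_r$, let $e_j\in\prod_r\Delta_r$ be the $0/1$ vector that selects term $j_r$ in block $r$. A *level coupling* is a polyhedron $\mathcal P\subseteq\prod_r\Delta_r$ whose set of *profiles* $\mathcal J=\{j:e_j\in\mathcal P\}$ is nonempty. The profile hull is $Y=\operatorname{conv}\{e_j:j\in\mathcal J\}\subseteq\mathcal P$. The relaxation is
$$
\mathcal R=\{(x,y):\ y\in\mathcal P,\ \ x_{r\cdot a}\in y_{r,a}T_r(a)\text{ for all }r,a\},
$$
and $\mathcal I$ is the convex hull of its integer points.

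If $T_r(a)=\{\chi:A\chi\le b\}$, the constraint on $x_{r\cdot a}$ reads $Ax_{r\cdot a}\le y_{r,a}b$. So $\mathcal R$ is a polytope and $\mathcal I\subseteq\mathcal R$. Every integer point of $\mathcal R$ has $y=e_j$ with $j\in\mathcal J$, so every point of $\mathcal I$ has $y\in Y$.

The *aggregated variables* are $x_r=\sum_a x_{r\cdot a}$ and $\eta_r=1-y_{r,0}$, and $\pi$ maps $(x,y)$ to $(x_r,\eta_r)_r$. The formulation is *ideal* if $\mathcal R=\mathcal I$. It is *sharp* ("aggregated-exact" in [1]) if $\pi(\mathcal R)=\pi(\mathcal I)$. A term $a$ of block $r$ *occurs* if $a=j_r$ for some $j\in\mathcal J$. Two conditions recur:

- **(i)** $\mathcal P=Y$, that is, $\mathcal P$ is integral.
- **(ii)** Every occurring term is locally exact.

A block with *cardinality levels* has positive integer item weights $d_{ri}$ and an integer capacity $u_r$. An item set is *feasible* if its weight is at most $u_r$, so subsets of feasible sets are feasible. The terms are the levels $0,\dots,L_r$, where $L_r\ge1$. Their polytopes are $P^r_0=\{0\}$ and
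$$
P^r_\ell=\{\chi\in[0,1]^{K_r}:\ |\chi|=\ell,\ \ d_r\cdot\chi\le\bar u_{r\ell}\}\qquad(1\le\ell\le L_r),
$$
where $|\chi|=\sum_i\chi_i$. The level capacities $\bar u_{r\ell}$ are always assumed *admissible*: the integer points of $P^r_\ell$ are exactly the incidence vectors of the feasible $\ell$-sets. In particular, a feasible $L_r$-set exists.

Besides linear algebra, we use two elementary facts. Polytopes with the same minimum for every linear objective are equal, and faces of an integral polytope are integral. The second is needed only for Theorem 1.

## 3. Ideal formulations: optimal values and vertices

**Lemma 1.** *For an objective $\sum_{r,a}(c_{ra}\cdot x_{r\cdot a}+f_{ra}y_{r,a})$, put*
$$
\varphi_r(a)=f_{ra}+\min\{c_{ra}\cdot\chi:\chi\in T_r(a)\}.
$$
*The minimum of the objective over $\mathcal R$ is $\min_{y\in\mathcal P}\varphi\cdot y$. If (ii) holds, its minimum over $\mathcal I$ is $\min_{y\in Y}\varphi\cdot y$. Consequently, (i) and (ii) imply $\mathcal R=\mathcal I$.*

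*Proof.* For fixed $y$, the vectors $x_{r\cdot a}$ range independently over the sets $y_{r,a}T_r(a)$, so the least value is $\varphi\cdot y$. Integer points have $y=e_j$ with $j\in\mathcal J$, and under (ii) the least value $\varphi\cdot e_j$ is attained by an integer $x$. If (i) also holds, the two minima agree for every objective. □

**Lemma 2.** *For cardinality levels, sharpness implies (ii).*

*Proof.* Let $j\in\mathcal J$ and $\ell=j_r$, and suppose that $v$ is a fractional vertex of $P^r_\ell$. If $v$ had three fractional coordinates, some $z\ne0$ supported on them would satisfy $\sum_i z_i=d_r\cdot z=0$. Then $v\pm\varepsilon z\in P^r_\ell$ for small $\varepsilon>0$, which is impossible at a vertex. As $|v|$ is an integer, $v$ has exactly two fractional coordinates $i,i'$, and they sum to $1$. With $A$ the set of coordinates equal to $1$,
$$
v=v_i\mathbf 1_{A\cup\{i\}}+v_{i'}\mathbf 1_{A\cup\{i'\}}. \tag{1}
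$$

Some point of $\mathcal R$ has $y=e_j$ and $x_r=v$. By sharpness, $v$ is a convex combination, with positive coefficients, of incidence vectors of feasible sets. All these sets contain $A$, one contains $i$, and one contains $i'$. So both $\ell$-sets in (1) are feasible, and their incidence vectors lie in $P^r_\ell$. Then (1) shows that $v$ is not a vertex, a contradiction. □

These lemmas are all that Section 4 needs. They also give the ideality theorem. Let $\mathcal R_j=\{(x,y)\in\mathcal R:y=e_j\}$, and let $\mathcal C=\operatorname{conv}\bigcup_{j\in\mathcal J}\mathcal R_j$ be the hull of the coupled terms.

**Theorem 1** (Anjum [1]). *For disjunctive blocks and any level coupling $\mathcal P$:*

- *(a) $\mathcal I\subseteq\mathcal C\subseteq\mathcal R$, and the projections of $\mathcal R$ and $\mathcal I$ onto $y$ are $\mathcal P$ and $Y$.*
- *(b) $\mathcal R=\mathcal I$ if and only if $\mathcal P=Y$ and $\mathcal C=\mathcal I$.*
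- *(c) $\mathcal C=\mathcal I$ if and only if (ii) holds.*
- *(d) With cardinality levels, the formulation is ideal if and only if (i) and (ii) hold. If (ii) fails for such levels, then $\pi(\mathcal R)\neq\pi(\mathcal I)$, so some linear objective in the aggregated variables has a smaller minimum over $\mathcal R$ than over $\mathcal I$.*

*Proof.* (a) Each integer point of $\mathcal R$ lies in some $\mathcal R_j$, and $\mathcal R$ is convex. This gives the inclusions. Choose integer points $v_{ra}\in T_r(a)$. Setting $x_{r\cdot a}=y_{r,a}v_{ra}$ extends any $y\in\mathcal P$ to a point of $\mathcal R$, which is integer if $y=e_j$. This gives the projections.

(c) Apart from coordinates fixed at $0$ or $1$, $\mathcal R_j$ is the product $\prod_rT_r(j_r)$. So (ii) says that $\mathcal R_j$ is integral for all $j\in\mathcal J$, and this implies $\mathcal C=\mathcal I$. Conversely, $\mathcal R_j$ is the face of $\mathcal C$ on which all the inequalities $y_{r,j_r}\le1$ are tight. It is therefore integral if $\mathcal C=\mathcal I$.

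(b) Necessity follows from (a), and sufficiency from (c) and Lemma 1.

(d) Combine (b), (c) and Lemma 2. □

## 4. Sharpness: one nested point

From now on all blocks have cardinality levels. For $p\in\Delta_r$ put
$$
H_k(p)=\sum_\ell(\ell-k)_+\,p_\ell .
$$
Thus $H_0(p)$ is the mean of $p$, and $H_1(p)=H_0(p)-(1-p_0)$. Call $p$ a *spread* of $q\in\Delta_r$ if
$$
p_0=q_0,\qquad H_0(p)=H_0(q),\qquad H_k(p)\ge H_k(q)\quad(2\le k\le L_r-1). \tag{2}
$$
The convex-order condition on the links is:

- **(i′)** For every $y\in\mathcal P$ there is $y'\in Y$ such that $y_r$ is a spread of $y'_r$ in every block $r$.

An aggregated objective $\sum_r(c_r\cdot x_r+f_r\eta_r)$ induces, as in Lemma 1, the level costs
$$
\varphi_r(0)=0,\qquad \varphi_r(\ell)=f_r+\min\{c_r\cdot\chi:\chi\in P^r_\ell\}\quad(\ell\ge1).
$$
Let $\Phi$ be the set of all vectors $\varphi=(\varphi_r)_r$ that arise in this way.

Let $D_{rm}$ be the minimum of $\bar u_{rm}$ and the weight of the $m$ heaviest items. This is the largest weight of a point of $P^r_m$. Indeed, it is an upper bound, and it is attained on the segment from a feasible $m$-set to a heaviest $m$-set. The midpoint inequality is
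$$
D_{r,\ell-1}+D_{r,\ell+1}\le2\bar u_{r\ell}\qquad(2\le\ell\le L_r-1). \tag{M}
$$

**Theorem 2** (Anjum [1]). *For blocks with cardinality levels, admissible level capacities and any level coupling $\mathcal P$:*

- *(a) Sharpness implies (i′) and (ii).*
- *(b) Under (ii), sharpness is equivalent to $\min_{y\in\mathcal P}\varphi\cdot y=\min_{y\in Y}\varphi\cdot y$ for all $\varphi\in\Phi$.*
- *(c) If all blocks satisfy (M), sharpness is equivalent to (i′) and (ii) together. If block $r$ violates (M) at a locally exact level $\ell$, then that block alone, with $\mathcal P=\operatorname{conv}\{e_\ell,\frac12e_{\ell-1}+\frac12e_{\ell+1}\}$, satisfies (i′) and (ii) and is not sharp.*
- *(d) If all $L_r\le2$, sharpness is equivalent to $\mathcal R=\mathcal I$.*

*Proof.* (a) Lemma 2 gives (ii). For (i′), number the items of each block so that $\{1,\dots,L_r\}$ is feasible. Then $\chi^\ell=\mathbf 1_{\{1,\dots,\ell\}}$ lies in $P^r_\ell$ for $0\le\ell\le L_r$. Write $\tau_k(\chi)=\sum_{i>k}\chi_i$. A point $\chi\in P^r_\ell$ has total mass $\ell$, and mass at most $k$ on the first $k$ items. Hence
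$$
\tau_k(\chi)\ge(\ell-k)_+,\qquad\text{with equality if }k=0\text{ or }\chi=\chi^\ell. \tag{3}
$$

Given $y\in\mathcal P$, define the *nested point* $(x,y)\in\mathcal R$ by $x_{r\cdot\ell}=y_{r,\ell}\chi^\ell$. By sharpness, some $(x',y')\in\mathcal I\subseteq\mathcal R$ has the same aggregated variables. Then $y'\in Y$ and $y_{r,0}=y'_{r,0}$ for all $r$. Summing (3) over the levels, with weights $y_{r,\ell}$ and $y'_{r,\ell}$ respectively, gives
$$
H_k(y_r)=\tau_k(x_r)=\tau_k(x'_r)\ge H_k(y'_r),
$$
with equality for $k=0$. This is (2).

(b) By Lemma 1, the two sides are the minima over $\pi(\mathcal R)$ and $\pi(\mathcal I)$ of an objective that induces $\varphi$. These polytopes are equal exactly when all such minima agree.

(c) Necessity is (a). Assume (M), (i′) and (ii), and let $\varphi\in\Phi$. In block $r$, put $\varphi_r(-1)=0$ and
$$
\gamma_k=\varphi_r(k+1)-2\varphi_r(k)+\varphi_r(k-1)\qquad(0\le k<L_r).
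$$
Summing twice gives $\varphi_r(\ell)=\sum_k\gamma_k(\ell-k)_+$. If $p$ is a spread of $q$, then $H_0$ and $H_1$ agree on $p$ and $q$, so
$$
\varphi_r\cdot p-\varphi_r\cdot q=\sum_{k=2}^{L_r-1}\gamma_k\big(H_k(p)-H_k(q)\big). \tag{4}
$$

For $2\le k\le L_r-1$, take minimizers of $c_r$ over $P^r_{k-1}$ and $P^r_{k+1}$. Their midpoint lies in the unit cube and has mass $k$, and by (M) its weight is at most $\bar u_{rk}$. So it lies in $P^r_k$, which gives $\gamma_k\ge0$. By (4) and (i′), every $y\in\mathcal P$ therefore has some $y'\in Y$ with $\varphi\cdot y\ge\varphi\cdot y'$. Since $Y\subseteq\mathcal P$, sharpness follows from (b).

In the second statement, the only profile is $\ell$, so (ii) holds. Every $p\in\mathcal P$ has $p_0=0$ and mean $\ell$, hence $H_k(p)\ge(\ell-k)_+=H_k(e_\ell)$, so (i′) holds. Take $y=\frac12e_{\ell-1}+\frac12e_{\ell+1}$ with a heaviest point at each of the two levels. This point of $\mathcal R$ has
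$$
d_r\cdot x_r=\tfrac12(D_{r,\ell-1}+D_{r,\ell+1})>\bar u_{r\ell}.
$$
Every point of $\mathcal I$ has $y=e_\ell$ and thus $d_r\cdot x_r\le\bar u_{r\ell}$. So the formulation is not sharp.

(d) A distribution on $\{0,1,2\}$ is determined by its mass at $0$ and its mean, so (i′) reduces to (i). Sharpness then gives (i) and (ii) by (a), and $\mathcal R=\mathcal I$ by Lemma 1. The converse follows by applying $\pi$. □

**Example 1.** Take one block with three unit-weight items, all capacities equal to $3$, and $\mathcal P=\operatorname{conv}\{e_1,e_3,\frac12e_1+\frac12e_2\}$. The profiles are $1$ and $3$. The nested point of $y=\frac12e_1+\frac12e_2$ has $x_r=(1,\frac12,0)$. A mixture of levels $1$ and $3$ with mean $\frac32$ gives level $3$ probability $\frac14$, so it puts mass at least $\frac14$ on the third item. The nested point thus certifies that the formulation is not sharp.

**Remark 1.** The proof of (i′) makes no use of the weights beyond the existence of a chain of feasible sets. It applies to any term polytopes $T_r(\ell)\subseteq\{\chi\in[0,1]^{K_r}:|\chi|=\ell\}$ that contain the vectors $\chi^\ell$ for one numbering of the items. For example, sharpness also implies (i′) for blocks with several knapsack constraints with nonnegative weights.

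## 5. Consequences: the exact condition on the capacities

Theorem 2(c) does not cover blocks that violate (M) only at levels that are not locally exact. Using chords in place of midpoints settles this case as well.

**Proposition 1.** *Fix blocks with cardinality levels and admissible level capacities. Conditions (i′) and (ii) characterize sharpness for all level couplings of these blocks if and only if*
$$
(b-\ell)D_{ra}+(\ell-a)D_{rb}\le(b-a)\,\bar u_{r\ell} \tag{5}
$$
*whenever $1\le a<\ell<b\le L_r$ and level $\ell$ of block $r$ is locally exact.*

*Proof.* Write $\lambda=(b-\ell)/(b-a)$, so that $\lambda a+(1-\lambda)b=\ell$.

Suppose that (5) fails. Give block $r$ the coupling $\operatorname{conv}\{e_\ell,\lambda e_a+(1-\lambda)e_b\}$, and fix all other blocks at level $0$. As for the witness in Theorem 2(c), conditions (i′) and (ii) hold, and $d_r\cdot x_r\le\bar u_{r\ell}$ on $\mathcal I$. On $\mathcal R$ this weight reaches $\lambda D_{ra}+(1-\lambda)D_{rb}>\bar u_{r\ell}$, so the formulation is not sharp.

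Now suppose that (5) holds. By Theorem 2(a), we need only show that (i′) and (ii) imply sharpness. Let $\varphi\in\Phi$. If $\ell$ is locally exact and $1\le a<\ell<b\le L_r$, average minimizers of $c_r$ at levels $a$ and $b$ with weights $\lambda$ and $1-\lambda$. By (5) the result lies in $P^r_\ell$, so
$$
\varphi_r(\ell)\le\lambda\varphi_r(a)+(1-\lambda)\varphi_r(b).
$$

Let $\psi_r$ be the lower convex envelope of $\varphi_r$ on $\{1,\dots,L_r\}$, and put $\psi_r(0)=0$. For $\ell\ge1$, $\psi_r(\ell)$ is the least of $\varphi_r(\ell)$ and the chord values on the right above. So $\psi_r=\varphi_r$ at all locally exact levels, and by (ii) at all occurring levels. Identity (4) holds for any vector that vanishes at level $0$, and the coefficients $\gamma_k$ of $\psi_r$ with $k\ge2$ are nonnegative. For $y\in\mathcal P$ and $y'\in Y$ as in (i′), we obtain
$$
\varphi\cdot y\ \ge\ \psi\cdot y\ \ge\ \psi\cdot y'\ =\ \varphi\cdot y'.
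$$
Theorem 2(b) gives sharpness. □

**Example 2.** Take one block with weights $(1,1,2,4)$, capacity $4$, $L_r=3$ and the admissible level capacities $(4,3,4)$. Then $D_{r1}+D_{r3}=8>6=2\bar u_{r2}$, so (M) fails. The point $(1,\frac23,0,\frac13)$ lies in $P^r_2$ and uses the item of weight $4$, which belongs to no feasible pair. So level $2$ is not locally exact, and (5) is vacuous. Conditions (i′) and (ii) therefore characterize sharpness for every coupling of this block.

The informal statement in [1] that every violation of (M) breaks the criterion must thus be read with the local exactness hypothesis that its Theorem 2(c) includes.

## 6. Conclusion

For cardinality levels, the convex-order condition follows from testing sharpness at a nested point. The inequalities of the order record the mass that this point places beyond the first $k$ items. Together with a count of fractional coordinates and a midpoint argument, this proves Anjum's sharpness theorem in full. When (5) fails, Theorem 2(a) and (b) still decide sharpness, but the test involves the items. We have not addressed the question in [1] of an item-free test in that case.

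## References

[1] M. S. Anjum, When does linking disjunctive blocks preserve exactness?, manuscript with online appendix.

[2] J. P. Vielma, Mixed integer linear programming formulation techniques, SIAM Rev. 57 (1) (2015) 3–57.

[3] M. S. Anjum, J. Desai, I. Murthy, Straddles and the Dantzig–Wolfe bound of cardinality-indexed knapsack formulations, submitted manuscript (2026), as cited in [1].

[4] E. Balas, Disjunctive programming: properties of the convex hull of feasible points, Discrete Appl. Math. 89 (1–3) (1998) 3–44.

[5] R. Stephan, An extension of disjunctive programming and its impact for compact tree formulations, preprint, arXiv:1007.1136 (2010).

[6] A. Caprara, H. Kellerer, U. Pferschy, D. Pisinger, Approximation algorithms for knapsack problems with cardinality constraints, Eur. J. Oper. Res. 123 (2) (2000) 333–345.

[7] M. Shaked, J. G. Shanthikumar, Stochastic Orders, Springer, New York, 2007.

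[8] D. Gale, A theorem on flows in networks, Pacific J. Math. 7 (1957) 1073–1082.

[9] H. J. Ryser, Combinatorial properties of matrices of zeros and ones, Canad. J. Math. 9 (1957) 371–377.
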